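# What Multidividing Gradient Learning Determines: Concentric Rates Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

Multidividing gradient learning uses only pairs of vertices with different rates, and its output need not approximate the gradient of the ontology function. We ask whether the output still determines that function. In dimension at least two, for every fixed bandwidth and after a single iteration, the noise-free output determines the function up to a constant, unless all rates after the first are rotationally symmetric about one point. In that case, and always in dimension one, an infinite-dimensional space of functions is lost. The proof rests on a rigidity theorem: two Gaussian mixtures with a common isotropic variance, compactly supported mixing measures, and locally the same level sets are proportional or radial. We also obtain a consistent recovery algorithm, an exact recovery threshold for finite ontologies, and a symmetry theorem for the heat equation that needs only two instants of time.

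## 1. Introduction and Motivations

An ontology function assigns a real score to each concept of an ontology, and concepts with close scores are regarded as similar. In the multidividing setting the concepts, represented by vectors in $\mathbb R^n$, are split into $k$ rates, with earlier rates scoring higher. Gao and Zhu [1] adapted gradient learning to this setting by keeping a pair of samples only when its rates differ. The gradient is then evaluated at the member with the earlier rate.

Thus differences inside a rate are discarded, and no gradient is ever fitted in the last rate. Two examples show what can happen.

*Example 1.* Take the uniform distribution on $[0,1]^n$, the ontology function $f_\rho(v)=v\cdot e_1$, and two rates separated at score $1/2$. Use a $C^4$ Wendland kernel [2] with support radius $1/4$. Its Hilbert space is a Sobolev space and contains the components of $\nabla f_\rho$. Every iterate is a combination of kernel sections centered in the first rate, so it vanishes where $f_\rho\le1/4$. Its $L^2$ distance from $\nabla f_\rho$ is therefore at least $1/2$, for all samples and parameters. In particular, the convergence stated in [1, Theorem 13] can fail when the rates are bands of scores. Nevertheless, for $n\ge2$ we shall recover $\nabla f_\rho$ on the whole cube from this output.

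*Example 2.* Take the uniform distribution on the unit ball, $f_\rho(v)=|v|^2$, and any $k$ bands of scores. For every bandwidth and every $\ell\ge1$, we shall find an infinite-dimensional family of $C^\ell$ ontology functions that rank the vertices as $f_\rho$ does and have exactly the same noise-free output.

This leads to our question: *for which divisions into rates does the learned vector field determine the ontology function?* Theorem 8 gives a complete answer for distributions with a density.

Several lines of earlier work are related. Mukherjee and Zhou [3] introduced gradient learning with all pairs, Dong and Zhou [4] gave the iterative version, and Mukherjee et al. [5] treated manifolds. Their recovery theorems let the bandwidth tend to zero. At a fixed bandwidth the problem concerns the null space of a nonlocal gradient. The closest result we know is due to Kreisbeck and Schönberger [6], who showed that the finite-horizon fractional gradient has an infinite-dimensional null space, described by a constant and the values on a collar where no equation is imposed. Our last rate plays the role of that collar, but its values turn out to be forced. Esteban-Casadevall et al. [7] identified a measure from the logarithmic gradient of its kernel smoothing. Here we have to work with the direction of the gradient alone.

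The same rigidity bears on the "Matzoh ball soup" problem. Alessandrini [8], Sakaguchi [9], and Magnanini and Marini [10] classified heat flows whose level surfaces stay fixed over a continuum of times. Kawakami and Sakaguchi [11] and Cavallina and Pinamonti [12] proved symmetry from other conditions, imposed on individual surfaces along an infinite sequence of times. For a two-time overdetermined Dirichlet problem, symmetry breaking is reported in [13]. We prove that, for the Cauchy problem with nonnegative compactly supported data, agreement of the families of level surfaces at two times, in an arbitrarily small region, forces radial symmetry. To our knowledge this result and the rigidity theorem behind it are new.

Section 2 fixes the model and Section 3 describes the recovery algorithm. Section 4 contains the rigidity theorem and the main results. Section 5 treats finite ontologies and heat flow.

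## 2. The Gradient Model and Its Null Space

Let $V\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $V\times[-M,M]$ whose marginal $\rho_V$ is absolutely continuous. The ontology function is $f_\rho(v)=\mathbb E[y\mid v]$. The rates form a Borel partition $V^1,\dots,V^k$ of $V$, with $k\ge2$ and $\rho_V(V^a)>0$. Write $a(v)$ for the rate of $v$ and $\rho_a$ for the restriction of $\rho_V$ to $V^a$. We regard $\rho_V$ and the rates as given and $f_\rho$ as unknown. No regularity of the rates or the density is assumed.

Let $K$ be a Mercer kernel whose Hilbert space $\mathscr H_K$ is dense in $C(V)$, and put $K_v=K(v,\cdot)$ and $\kappa^2=\sup_vK(v,v)$. For $\sigma>0$ and a fixed bandwidth $s>0$, set
$$
g_\sigma(x)=e^{-|x|^2/2\sigma},\qquad w=s^{-n-2}g_{s^2}.
$$
Given an independent sample $\mathbf z=\{(v_i,y_i)\}_{i=1}^m$, the iteration of [1] starts from $\vec f^{\,\mathbf z}_1=0$ and reads
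$$
\begin{aligned}
\vec f^{\,\mathbf z}_{t+1}={}&(1-\eta_t\lambda_t)\vec f^{\,\mathbf z}_t-\frac{\eta_t}{m(m-1)}\sum_{a(v_i)<a(v_j)}w(v_i-v_j)\\
&\times\big(y_i-y_j+\vec f^{\,\mathbf z}_t(v_i)\cdot(v_j-v_i)\big)(v_j-v_i)K_{v_i}.
\end{aligned}\tag{1}
$$
We use the Gaussian weight of [3, 4] and restore the factor $v_j-v_i$, which appears in [1, (10)] but not in [1, (7)]. Dividing by $m(m-1)$ instead of the number of retained pairs only rescales $\eta_t$ and $\lambda_t$. We assume
$$
\eta_t>0,\qquad \lambda_t\ge0,\qquad \eta_t(\lambda_t+\kappa^2s^{-n})\le1.\tag{2}
$$

For $f\in L^\infty(\rho_V)$ and $\vec f\in\mathscr H_K^n$, define
$$
\begin{aligned}
Df(v)&=\int_{a(u)>a(v)}w(v-u)\,(f(u)-f(v))(u-v)\,d\rho_V(u),\\
Jf&=\int_VDf(v)\,K_v\,d\rho_V(v),\\
L\vec f&=\iint_{a(u)>a(v)}w(v-u)\big(\vec f(v)\cdot(u-v)\big)(u-v)K_v\,d\rho_V(u)\,d\rho_V(v).
\end{aligned}
$$
The noise-free objects of [1] are
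$$
\begin{gathered}
\vec f_{\rho,s}=Jf_\rho,\qquad \vec f^{\,*}_\lambda=(L+\lambda I)^{-1}Jf_\rho\quad(\lambda>0),\\
\vec f_1=0,\qquad \vec f_{t+1}=\big(I-\eta_t(L+\lambda_tI)\big)\vec f_t+\eta_tJf_\rho .
\end{gathered}\tag{3}
$$
As Lemma 4 shows, the information they lose is the null space
$$
\mathcal N=\{f\in L^\infty(\rho_V):Df=0\ \ \rho_V\text{-a.e.}\},
$$
which always contains the constants.

A measure or function is *radial about* $o$ if it is invariant under all isometries of $\mathbb R^n$ fixing $o$. The division is *concentric* if $\rho_2,\dots,\rho_k$ are radial about a common point. Nothing is required of $\rho_1$.

## 3. Description of the Recovery Algorithm

Fix $t\ge2$. For $f\in\mathscr H_K$, let $S_{\mathbf v}f$ be the $t$th iterate of (1) when each label $y_i$ is replaced by $f(v_i)$. The linear operator $S_{\mathbf v}$ depends on the sampled vertices and their rates, but not on the labels.

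*Algorithm 3 (recovery of the ontology function from the learned field).*

*Step 1.* Receive $\vec f^{\,\mathbf z}_t$, the sampled vertices, and their rates.

*Step 2.* With $\gamma=m^{-1/2}$, return
$$
\hat f=\arg\min_{f\in\mathscr H_K}\Big\{\|S_{\mathbf v}f-\vec f^{\,\mathbf z}_t\|^2_{\mathscr H_K^n}+\gamma\|f\|_K^2\Big\}.
$$

The minimizer lies in the span of the $K_{v_i}$, so Step 2 is a finite linear system. The similarity and mapping rules of [1] use only differences of scores, so an undetermined additive constant does not affect them.

## 4. Theoretical Analysis

We use the standard Nevanlinna functions $T(r,F)$ and $N(r,1/F)$ and the deficiency $\delta(c,F)$ of an entire function of one variable [14]. Besides their elementary properties and Hadamard's factorization, we need two results.

**Deficiency relation** [14]. A nonconstant entire function $F$ satisfies $\sum_{c\in\mathbb C}\delta(c,F)\le1$.

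**Goldstein's theorem** ([15]; see also [16, Theorem B]). Let $F$ be entire of finite order, with $\delta(c,F)=1$ for some $c\in\mathbb C$. If $F=\beta\circ h$ with $\beta$ and $h$ entire, then $\beta$ or $h$ is a polynomial.

### 4.1. Preliminary Results

**Lemma 4.** *Consider any one of $\vec f_{\rho,s}$, $\vec f^{\,*}_\lambda$, and $\vec f_t$ with $t\ge2$. Two ontology functions produce the same field if and only if their difference lies in $\mathcal N$.*

*Proof.* The operator $L$ is positive semidefinite, and $\|L\|\le\kappa^2s^{-n}$ because $w(x)|x|^2\le s^{-n}$. By (3), $\vec f_t=p_t(L)Jf_\rho$, where
$$
p_t(x)=\sum_{i=1}^{t-1}\eta_i\prod_{j=i+1}^{t-1}\big(1-\eta_j(x+\lambda_j)\big).\tag{4}
$$
Condition (2) gives $p_t\ge\eta_{t-1}$ on $[0,\kappa^2s^{-n}]$. Hence $p_t(L)$ is invertible, as is $L+\lambda I$. Finally, $\langle Jf,\vec u\rangle=\int Df\cdot\vec u\,d\rho_V$ for all $\vec u\in\mathscr H_K^n$. Since $\mathscr H_K$ is dense in $C(V)$, we have $Jf=0$ exactly when $f\in\mathcal N$. □

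The next lemma is a form of Stein's factorization [17]. We include a proof of the case we need.

**Lemma 5.** *Let $A,B$ be entire on $\mathbb C^n$, with $B$ nonconstant and $dA\wedge dB=0$. Then $A=\alpha\circ h$ and $B=\beta\circ h$ for some entire $h:\mathbb C^n\to\mathbb C$ and entire $\alpha,\beta:\mathbb C\to\mathbb C$.*

*Proof.* Let $\mathcal S$ be the set of irreducible germs of analytic curves at points of $\mathbb C^2$. Injective Puiseux parametrizations are the charts of a Hausdorff one-dimensional complex manifold structure on $\mathcal S$, and the base point map $\pi:\mathcal S\to\mathbb C^2$ is holomorphic. This is the classical analytic configuration [18]. We lift $F=(A,B)$ to $\mathcal S$.

Fix $p\in\mathbb C^n$ and a complex line $\ell$ through $p$ on which $B$ is nonconstant. Then $F$ maps a small neighborhood of $p$ in $\ell$ onto a curve $\Gamma$ with an injective parametrization
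$$
\Phi(\theta)=(\psi(\theta),\,B(p)+\theta^e),\qquad|\theta|<\varepsilon .
$$
In the region $|y-B(p)|<\varepsilon^e$, this curve is the zero set of the holomorphic function $P(x,y)=\prod_{\theta^e=y-B(p)}(x-\psi(\theta))$.

Take a ball $U$ about $p$ on which $|B-B(p)|<\varepsilon^e$, and a point $p'\in U\cap\ell$ close to $p$ at which $B|_\ell$ has nonzero derivative. Since $dA\wedge dB=0$, we have $A=\varphi(B)$ near $p'$. All values near $B(p')$ are attained on $\ell$ near $p'$, so $P(\varphi(y),y)=0$ for those values. Thus $P\circ F$ vanishes near $p'$, and hence on $U$. That is, $F(U)\subset\Gamma$.

The function $\Phi^{-1}\circ F$ is continuous on $U$ and has $e$th power $B-B(p)$. By Riemann's extension theorem it is holomorphic, and being nonconstant it is open. Consequently the germ of the image of $F$ at each point $z$ is an element $H(z)\in\mathcal S$, the map $H$ is holomorphic, and $\pi\circ H=F$.

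Lift $H$ to a map $h$ into the universal cover of the component of $\mathcal S$ containing $H(\mathbb C^n)$. The cover is not the disc, by Liouville's theorem. It is not the sphere, because $\pi$ is nonconstant on this component. So it is $\mathbb C$, and we take $(\alpha,\beta)$ to be the covering map followed by $\pi$. □

Call a real signed measure $\mu$ on $\mathbb R^n$ *light* if $\int e^{c|u|^2}d|\mu|(u)<\infty$ for every $c>0$. Finite measures with compact support are light.

**Theorem 6.** *Let $n\ge2$, let $\mu,\nu$ be nonzero light measures, and put $A=g_\sigma*\mu$ and $B=g_\tau*\nu$. Suppose that $\nabla A$ and $\nabla B$ are linearly dependent on a set of positive Lebesgue measure. Then at least one of the following holds:*

*(i) $\mu$ and $\nu$ are radial about a common point;*

*(ii) $A^q=cB^p$ for some $c\ne0$ and positive integers $p,q$ with $q/\sigma=p/\tau$.*

*If $\sigma=\tau$, then (ii) implies that $\mu$ is a multiple of $\nu$.*

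*Proof.* For $z\in\mathbb C^n$ write $z^2=\sum_jz_j^2$. Call an entire function $E$ *small* if $\log^+|E(z)|=o(|z|^2)$. The function $B$ extends to $\mathbb C^n$ as
$$
B(z)=e^{-z^2/2\tau}B_0(z),\qquad B_0(z)=\int e^{z\cdot u/\tau-|u|^2/2\tau}\,d\nu(u).
$$
The inequality $|z||u|/\tau\le\varepsilon|z|^2+|u|^2/(4\varepsilon\tau^2)$ shows that $B_0$ is small. Also $B_0\not\equiv0$, since Gaussian convolution is injective. Define $A_0$ in the same way.

Call $\zeta\in\mathbb C^n$ *good* if $\zeta^2\ne0$ and neither $A_0$ nor $B_0$ vanishes identically on $\mathbb C\zeta$. Almost every $\zeta$ is good. Write $E_\zeta(\xi)=E(\xi\zeta)$. Since $T(r,e^{c\xi^2})=|c|r^2/\pi$, every good $\zeta$ satisfies
$$
T(r,B_\zeta)=\frac{|\zeta^2|}{2\pi\tau}r^2+o(r^2),\qquad N(r,1/B_\zeta)=o(r^2).\tag{5}
$$
The same holds for $A$ with $\sigma$ in place of $\tau$. Thus $A_\zeta$ and $B_\zeta$ have order two and deficiency one at $0$.

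The coefficients of $dA\wedge dB$ are entire and vanish on a subset of $\mathbb R^n$ of positive measure, so they vanish identically. Lemma 5 gives $A=\alpha\circ h$ and $B=\beta\circ h$, with $\alpha,\beta,h$ nonconstant.

*Case 1: $h$ is not a polynomial.* Infinitely many homogeneous parts of $h$ are nonzero, so we can choose a good $\zeta$ for which $h_\zeta$ is transcendental. By Goldstein's theorem, $\alpha$ and $\beta$ are polynomials. Hence $T(r,h_\zeta)\sim T(r,B_\zeta)/\deg\beta$, which has order of magnitude $r^2$.

If $\omega_0$ is a zero of $\alpha$ or $\beta$, then (5) gives $N(r,1/(h_\zeta-\omega_0))=o(r^2)$, so $\delta(\omega_0,h_\zeta)=1$. The deficiency relation permits only one such value. Therefore
$$
\alpha(\omega)=c_1(\omega-\omega_0)^p,\qquad\beta(\omega)=c_2(\omega-\omega_0)^q,
$$
and $A^q=cB^p$. Comparing characteristics in (5) gives $q/\sigma=p/\tau$. This is (ii).

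*Case 2: $h$ is a polynomial of degree $d$.* Let $h_d$ be its leading homogeneous part and put $M_\beta(R)=\max_{|\omega|\le R}|\beta(\omega)|$. The estimate
$$
\log^+M_\beta(R)=o(R^{2/d})\tag{6}
$$
is impossible, since it would make $B$ small, contrary to (5). We shall use this twice. Note that if $h_d(\zeta)\ne0$ and $R\ge1$, then all solutions of $h_\zeta(\xi)=\omega$ with $|\omega|\le R$ satisfy $|\xi|\le C_\zeta R^{1/d}$.

First suppose that $\zeta^2=0$ and $h_d(\zeta)\ne0$ for some $\zeta$. Then $\beta\circ h_\zeta=(B_0)_\zeta$ is small, which yields (6). Hence $h_d$ vanishes on the cone $\zeta^2=0$. This cone contains the vectors $e_j\pm ie_l$ with $j\ne l$, which span $\mathbb C^n$ because $n\ge2$. It follows that $d\ge2$.

Next suppose that $d\ge3$, and choose a good $\zeta$ with $h_d(\zeta)\ne0$. By (5), $\beta$ has order at most $2/d<1$, and the number $n_\beta(R)$ of its zeros in $0<|\omega|\le R$ is $o(R^{2/d})$. Hadamard's factorization has genus zero and gives
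$$
\log M_\beta(R)\le O(\log R)+\int_0^\infty\frac{R\,n_\beta(x)}{x(x+R)}\,dx=o(R^{2/d}).
$$
This is (6) again, so $d=2$.

A quadratic form vanishing at all $e_j\pm ie_l$ is a multiple of $z^2$. Therefore $h(z)=c(z-o)^2+c'$ for some $o\in\mathbb C^n$. For real $x$, the vector
$$
\nabla B(x)=2c\,\beta'(h(x))\,(x-o)
$$
is real, and it is nonzero on a nonempty open set. On that set $x-\operatorname{Re}o$ and $\operatorname{Im}o$ are linearly dependent. Since $n\ge2$, this forces $\operatorname{Im}o=0$. So $A$ and $B$ are radial about $o$, and injectivity of Gaussian convolution gives (i).

Finally, if $\sigma=\tau$ in (ii), then $p=q$. The meromorphic function $A/B$ is then constant, and $\mu$ is a multiple of $\nu$. □

*Remark 7.* Lightness cannot be weakened to integrability of $e^{c|u|^2}$ for one fixed $c$, however large. Take $\sigma=\tau=1$ and a small positive definite matrix $\Sigma$ that is not scalar. Let $\nu$ and $\mu$ be centered Gaussian measures with covariances $\Sigma$ and $\theta(I+\Sigma)-I$, where $\theta>1$ is close to $1$. Then $B$ is a multiple of $A^\theta$, but the measures are neither proportional nor radial.

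### 4.2. Main Results

By Lemma 4, the following theorem answers our question for all the fields in (3).

**Theorem 8.** *Let $s>0$ and $k\ge2$.*

*(i) If $n\ge2$ and the division is not concentric, then $\mathcal N$ consists of the constants.*

*(ii) If $n\ge2$ and the division is concentric about $o$, then restriction to $V^k$ maps $\mathcal N$ bijectively onto a subspace of finite codimension among the functions in $L^\infty(\rho_k)$ that are radial about $o$.*

*(iii) If $n=1$, then restriction to $V^k$ maps $\mathcal N$ bijectively onto a subspace of finite codimension in $L^\infty(\rho_k)$.*

*In particular, $\dim\mathcal N=\infty$ in cases (ii) and (iii).*

*Proof.* For $1\le a<k$ put
$$
\nu_a=\rho_{a+1}+\dots+\rho_k,\qquad A_a=g_{s^2}*(f\nu_a),\qquad B_a=g_{s^2}*\nu_a .
$$
Differentiation under the integral gives $Df=s^{-n}(\nabla A_a-f\nabla B_a)$ on $V^a$, while $Df=0$ on $V^k$. Thus $f\in\mathcal N$ if and only if
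$$
\nabla A_a=f\,\nabla B_a\quad\rho_a\text{-a.e.},\qquad a=1,\dots,k-1.\tag{7}
$$
Each $B_a$ is real analytic and nonconstant, so $\nabla B_a\ne0$ almost everywhere. Hence (7) determines $f$ on $V^a$ from its values on the later rates. By downward induction, restriction to $V^k$ is injective on $\mathcal N$.

*Proof of (i).* Let $n\ge2$ and let $f\in\mathcal N$ be nonconstant. We show that the division is concentric. By injectivity, $f$ is nonconstant on $V^k$. So $f\nu_a$ is not a multiple of $\nu_a$ for any $a<k$. By (7) and Theorem 6, both measures are radial about some point $o_a$.

We claim that $o_a=o_{a+1}$ for $a\le k-2$. The restriction of $A_{a+1}$ to a line through $o_{a+1}$ is even and entire, and likewise for $B_{a+1}$. Hence
$$
A_{a+1}(x)=\alpha(|x-o_{a+1}|^2),\qquad B_{a+1}(x)=\beta(|x-o_{a+1}|^2)
$$
with $\alpha,\beta$ entire. By (7), $f(x)=\varphi(|x-o_{a+1}|^2)$ for $\rho_{a+1}$-almost every $x$, where $\varphi=\alpha'/\beta'$.

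The meromorphic function $\varphi$ is nonconstant. Otherwise $A_{a+1}-cB_{a+1}$ would be constant for some $c$, hence zero by decay at infinity, and $f$ would be constant on $V^k$.

On the other hand, $f\nu_a$ and $\nu_a$ have densities that are radial about $o_a$. So $f(x)=\psi(|x-o_a|)$ for $\nu_a$-almost every $x$, with $\psi$ Borel. As $\rho_{a+1}\le\nu_a$, the set
$$
E=\{x:\varphi(|x-o_{a+1}|^2)=\psi(|x-o_a|)\}
$$
has positive Lebesgue measure. Each value of $\varphi$ is taken at most countably often. The intersection of $E$ with a sphere about $o_a$ therefore lies in countably many spheres about $o_{a+1}$. If the centers differed, every such intersection would have surface measure zero, and $E$ would be null by Fubini's theorem. This proves the claim.

Thus all the $\nu_a$ are radial about one point. So are $\rho_k=\nu_{k-1}$ and the differences $\rho_{a+1}=\nu_a-\nu_{a+1}$, and the division is concentric.

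*Proof of (ii).* The argument above shows that every $f\in\mathcal N$ is radial on $V^k$ about a center of $\rho_k$. That center is the barycenter of $\rho_k$, so it is $o$.

Conversely, start with a bounded radial function $f$ on $V^k$. Suppose it has been extended to $V^{a+1},\dots,V^k$ so that it is a bounded function of $|x-o|$ on each of these rates. Then $A_a=\alpha(|x-o|^2)$ and $B_a=\beta(|x-o|^2)$ with $\alpha,\beta$ entire. Here $\alpha$ depends linearly on $f$, and $\beta$ is independent of $f$.

The function $\beta'$ has finitely many zeros in $[0,\max_V|x-o|^2]$. Require $\alpha'$ to vanish at each of them to at least the same order. Under these finitely many linear conditions,
$$
f(x)=\frac{\alpha'(|x-o|^2)}{\beta'(|x-o|^2)},\qquad x\in V^a,\tag{8}
$$
is bounded and satisfies (7) on $V^a$. Carrying this out for $a=k-1,\dots,1$ shows that a subspace of finite codimension extends to $\mathcal N$.

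*Proof of (iii).* Start with any bounded function on $V^k$ and repeat the construction with $f=A_a'/B_a'$ on $V^a$, working on a compact interval containing $V$. □

We can now complete Example 2. Start the construction with a polynomial in $|v|^2$ on the innermost rate. Every piece (8) is then an analytic function of $|v|^2\in[0,1]$. Matching adjacent pieces to order $\ell$ adds finitely many linear conditions. We obtain an infinite-dimensional space of functions $\chi(|v|^2)\in\mathcal N$ with $\chi\in C^\ell[0,1]$. When $\|\chi'\|_\infty<1$, the function $|v|^2+\chi(|v|^2)$ induces the same ranking as $|v|^2$ and has the same noise-free output.

The argument also gives unique continuation, including for the standard all-pairs model of [3, 4]. Let $D_0$ be defined as $D$, but with the integral taken over all of $V$.

**Corollary 9.** *Let $n\ge2$ and $f\in L^\infty(\rho_V)$.*

*(i) If $a<k$, the measure $\nu_a$ is not radial, and $Df=0$ on a subset of $V^a$ of positive measure, then $f$ is constant almost everywhere on $V^{a+1}\cup\dots\cup V^k$ with respect to $\rho_V$.*

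*(ii) If $\rho_V$ is not radial and $D_0f=0$ on a set of positive $\rho_V$-measure, then $f$ is constant $\rho_V$-almost everywhere.*

*Proof.* Take $\nu=\nu_a$ or $\nu=\rho_V$, respectively. As in (7), the gradients of $g_{s^2}*(f\nu)$ and $g_{s^2}*\nu$ are linearly dependent on the given set. Either $f\nu=0$, or Theorem 6 shows that $f\nu$ is a multiple of $\nu$. □

The second main result passes from noise-free fields to samples. Once Theorem 8 is known, it follows by the usual argument for Tikhonov regularization [19].

**Theorem 10.** *Let $n\ge2$, let the division be nonconcentric, and let $f_\rho\in\mathscr H_K$. Fix $s$, $t\ge2$, and parameters satisfying (2). There is a constant $c$ such that the output of Algorithm 3 satisfies*
$$
\sup_{v\in\operatorname{supp}\rho_V}|\hat f(v)-f_\rho(v)-c|\longrightarrow0
$$
*in probability as $m\to\infty$. If $K$ is the restriction of a $C^2$ positive semidefinite kernel on $\mathbb R^n$, then also $\nabla\hat f\to\nabla f_\rho$ in probability, uniformly on the interior of $\operatorname{supp}\rho_V$.*

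*Proof.* Let $S=p_t(L)J:\mathscr H_K\to\mathscr H_K^n$, and let $f^\dagger$ be the projection of $f_\rho$ onto $(\ker S)^\perp$. By Lemma 4, Theorem 8, and continuity, $f_\rho-f^\dagger$ is constant on $\operatorname{supp}\rho_V$. The norm of $\mathscr H_K$ controls the uniform norm, and it controls first derivatives when $K$ is $C^2$. So it suffices to prove that $\|\hat f-f^\dagger\|_K\to0$ in probability.

The sample versions of $L$, $J$, and $Jf_\rho$ arising from (1) are unbiased averages over the $m(m-1)$ ordered pairs. Their summands are bounded in Hilbert norm, using the Hilbert–Schmidt norm for the operators. Summands with disjoint index pairs are independent, so the three mean square errors are $O(1/m)$. Since $p_t$ is a fixed polynomial,
$$
\|S_{\mathbf v}-S\|=O_P(m^{-1/2}),\qquad \vec e:=\vec f^{\,\mathbf z}_t-S_{\mathbf v}f^\dagger=O_P(m^{-1/2}).
$$

Put $Q=(S_{\mathbf v}^*S_{\mathbf v}+\gamma I)^{-1}$. Then $\hat f-f^\dagger=QS_{\mathbf v}^*\vec e-\gamma Qf^\dagger$, with $\|\gamma Q\|\le1$ and $\|QS_{\mathbf v}^*\|\le1/(2\sqrt\gamma)$. Hence, for every $\vec u\in\mathscr H_K^n$,
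$$
\|\hat f-f^\dagger\|_K\le\frac{\|\vec e\|}{2\sqrt\gamma}+\|f^\dagger-S^*\vec u\|_K+\Big(\|S-S_{\mathbf v}\|+\frac{\sqrt\gamma}{2}\Big)\|\vec u\|.
$$
For fixed $\vec u$, the first and last terms tend to zero in probability. The middle term can be made arbitrarily small, because the range of $S^*$ is dense in $(\ker S)^\perp$. □

## 5. Applications

### 5.1. Exact Recovery on a Finite Ontology

For a finite sample one can ask for the labels themselves. Here the answer depends on the size of the last rate.

**Theorem 11.** *Condition on the rates of the $m$ sampled vertices. Suppose that every rate occurs and that $m_k$ vertices have the last rate. Almost surely, for every $t\ge2$, the linear map $(y_1,\dots,y_m)\mapsto\vec f^{\,\mathbf z}_t$ has rank*
$$
R=\min\{m-1,\ n(m-m_k)\}.
$$
*Thus it determines all labels up to a common constant exactly when $nm_k\le(n-1)m+1$.*

*Proof.* Call the vertices of the last rate *bottom* vertices and the other $m'=m-m_k$ vertices *upper*. The sample version of $L$ has spectrum in $[0,\kappa^2s^{-n}]$, where $p_t>0$. Kernel sections at distinct points are linearly independent. So the rank in question is that of the map $y\mapsto(Y_i)_{i\text{ upper}}$, where
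$$
Y_i=\sum_{a(v_j)>a(v_i)}w(v_i-v_j)(y_j-y_i)(v_j-v_i)\in\mathbb R^n.
$$
This map kills constants and takes values in $\mathbb R^{nm'}$, so its rank is at most $R$.

Keep the rate of each index fixed. The minors of the map are real analytic functions of $(v_1,\dots,v_m)\in\mathbb R^{nm}$, and the conditional law of these positions is absolutely continuous. It is therefore enough to find one configuration in $\mathbb R^{nm}$ with rank $R$.

Put $q=R-m'$, so that $0\le q\le\min\{m_k-1,(n-1)m'\}$. Choose $0\le\ell\le m'$ and $d_1,\dots,d_\ell\in\{2,\dots,n\}$ with $\sum_i(d_i-1)=q$. Place a bottom vertex at $0$. For $i\le\ell$, place an upper vertex at $v_i=ie_1+(i-1)e_2$ and bottom vertices at $v_i+e_2,\dots,v_i+e_{d_i}$.

This chain uses $q+1$ bottom vertices. The nearest neighbors of $v_i$ in it are exactly the bottom vertices
$$
v_i-e_1,\quad v_i+e_2,\quad\dots,\quad v_i+e_{d_i}.
$$
Place all remaining vertices far from the chain and in general position, so that each remaining upper vertex has a unique nearest vertex of later rate.

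Now dilate the configuration by $\Lambda$, divide each $Y_i$ by $\Lambda$ times its largest weight, and let $\Lambda\to\infty$. Only the nearest vertices of later rate survive, and their directions from $v_i$ are linearly independent. The limiting equations $Y_i=0$ therefore say that $y_i$ equals the label of each of these nearest vertices.

A solution is constant on the chain, arbitrary at the other $m_k-q-1$ bottom vertices, and determined elsewhere. The limiting rank is thus $m-(m_k-q)=R$. By lower semicontinuity, the rank is $R$ for large $\Lambda$. □

By the law of large numbers, the probability of exact recovery tends to one if $\rho_V(V^k)<1-1/n$ and to zero if $\rho_V(V^k)>1-1/n$. This includes concentric divisions. For them, however, labels taken from a nonconstant $f\in\mathcal N$ produce an output of norm $O_P(m^{-1/2})$, so the information vanishes in the limit.

### 5.2. Isothermic Surfaces at Two Times

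**Theorem 12.** *Let $n\ge2$, let $\mu$ be a nonzero nonnegative light measure, and let $U(\cdot,t)=(4\pi t)^{-n/2}g_{2t}*\mu$ be its heat flow. Suppose that for some $0<t_1<t_2$ the spatial gradients of $U(\cdot,t_1)$ and $U(\cdot,t_2)$ are linearly dependent on a set of positive measure. Then $\mu$ is radial.*

*Proof.* Apply Theorem 6 with $\nu=\mu$, $\sigma=2t_1$, and $\tau=2t_2$. Only alternative (ii) needs attention. Logarithmic differentiation gives $\sigma B\nabla A=\tau A\nabla B$, that is,
$$
\iint(u-u')\,g_\sigma(x-u)\,g_\tau(x-u')\,d\mu(u)\,d\mu(u')=0\qquad(x\in\mathbb R^n).
$$
Take the inner product with $x$ and integrate over $x$. The Gaussian product formula yields
$$
\iint(u-u')\cdot(\tau u+\sigma u')\,g_{\sigma+\tau}(u-u')\,d\mu(u)\,d\mu(u')=0.
$$
Exchange $u$ and $u'$ and add the two identities:
$$
(\tau-\sigma)\iint|u-u'|^2g_{\sigma+\tau}(u-u')\,d\mu(u)\,d\mu(u')=0.
$$
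Since $\mu\ge0$ and $\tau\ne\sigma$, the measure $\mu$ is a point mass, which is radial. □

## 6. Conclusions

The field learned from pairs with different rates can stay far from the true gradient. In dimension at least two it nevertheless determines the ontology function up to a constant, except exactly when the rates after the first are concentric. Outside that exception, neither a shrinking bandwidth nor a growing number of iterations is needed for consistent recovery. Two questions remain open here. Theorem 10 gives no convergence rate, and obtaining one would call for a quantitative form of Theorem 6. For the all-pairs model, we have not determined the null space when $\rho_V$ is radial or $n=1$.
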